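# A SHORT PROOF OF DANTZIG'S BOUND ON THE EXPECTED NUMBER OF SIMPLEX STEPS IN HIS RANDOM PIVOT MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

*In 1980 Dantzig estimated the number $T$ of simplex pivots for a linear program with $n=\bar n+m+1$ variables and $m+1$ equations, one of them a convexity constraint. His model treats the incoming variable as random, prices over the whole convex set from which the columns are drawn, and tests optimality as if the nonbasic columns were fresh draws. In that model, for all $m\ge1$ and $\bar n\ge2$, we prove*

$$E\,T\le m\left[2.8+\log\theta_1+(e/f)\log\bar n\right],$$

*where $\theta_1\ge 1$ and $f>0$ are parameters of the column distribution. This implies his bound*

$$E\,T\le m\left[2.8+\log(\theta_1\theta_2)+(2.8/f)\log\bar n\right],\qquad \theta_2\ge1.$$

*The case $\bar n=1$ is trivial. The proof consists of three short counts and involves no approximation. In the same model it also gives his refined bound with coefficient $\gamma_A$ (keeping his additive term when $m\le5$), and $E\,T<1.5m$ for $m=1000$, $n\le4000$, $f=m/2$, $\theta_1\le4$.*

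## The Approach

Dantzig [2] estimates, at each iteration $t$, the depth $\Delta_t$ of the incoming column below the solution plane. To do so he tracks a running lower bound, sets aside nearly degenerate pivots, and smooths over windows of about $m$ iterations. He then inverts a termination probability, replacing random ratios by their expectations. The smoothing and the replacement are heuristic steps. We know of no other derivation of the bound.

We avoid these steps by never estimating $\Delta_t$ at a given time. Fix a level $\varepsilon$ for the optimality gap, and count as follows.

1. A pivot of small depth follows a test of optimality that had a good chance to succeed. There are few such pivots.
2. Every pivot shrinks the gap by a random factor. The pivots needed to bring it down to $\varepsilon$ are counted by a Poisson process.
3. After that, a pivot of large depth removes at least $\varepsilon\lambda$ from the gap, where $\lambda$ is the incoming value. These values therefore sum to at most 1, while incoming values have mean $1/(m+1)$.

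Like Dantzig's, the result is conditional on his model, which is set out in full below. It differs in kind from the average-case theorems of Borgwardt [1] and Smale [7], which concern other pivot rules and put the randomness in the data alone.

## Geometry of a Pivot

The program is

$$\min\sum_{j=1}^n c_jy_j,\qquad \sum_{j=1}^n P_jy_j=0,\qquad \sum_{j=1}^n y_j=1,\qquad y_j\ge0,$$

with $P_j\in\mathbb R^m$. The columns $(P_j,c_j)$ come from a distribution on a compact convex set $C\subset\mathbb R^{m+1}$. The $z$ axis $\{P=0\}$ meets $C$ in an interval $[z_{\min},z_{\max}]$. Fix a level $d^*\in(z_{\min},z_{\max}]$ and put

$$D=d^*-z_{\min},\qquad \theta_1=(z_{\max}-z_{\min})/D\ge1 .$$

Dantzig's parameter $\theta_2\ge1$ measures the quality of his initial lower bound. We shall not need it. Logarithms are natural.

The method starts from a feasible basis. It makes a pivot at each iteration $t<T$ and stops at iteration $T$, where $T=\infty$ is allowed for now. At iteration $t$ the basic columns span the *solution plane* $z=\Pi_tP+z_t$, where $z_t$ is the objective value. Define

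$$d_t=\min_{(P,c)\in C}(c-\Pi_tP),\qquad \Delta_t=z_t-d_t,\qquad g_t=z_t-z_{\min}.$$

Thus $\Delta_t$ is the greatest depth of a point of $C$ below the plane, and $g_t$ is the gap.

The point $(0,z_t)$ is a convex combination of columns, so it lies in $C$. So does $(0,z_{\min})$. Hence $d_t\le z_{\min}\le z_t\le z_{\max}$, which gives

$$0\le g_t\le\Delta_t,\qquad g_0\le\theta_1D,\qquad d^*-d_t\ge D. \tag{1}$$

## Assumptions About the Pivots and the Columns

Let $\lambda_t$ be the value of the incoming variable at pivot $t$, and let $\rho_t=1-\lambda_t$. Let $q_t$ be the probability that a new draw from the column distribution lies below the solution plane of iteration $t$.

The model has four assumptions. After each we indicate its place in [2].

**(A1) Step.** For $t<T$, $z_{t+1}=z_t-\lambda_t\Delta_t$.

This is the simplex update with the most negative reduced cost identified with $-\Delta_t$. The identification is made in the section "Estimating $\Delta_t=(z_t-d_t)=-\delta_s^t$".

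**(A2) Incoming value.** Given $T>t$ and $\lambda_0,\dots,\lambda_{t-1}$, the variable $\rho_t$ has density $m\rho^{m-1}$ on $[0,1]$.

This is the randomization assumption of the same section, which Dantzig applies anew at each pivot. We have written out the conditioning. We do not assume that $\lambda_t$ is independent of $\Delta_t$.

**(A3) Columns.** There are constants $0<\theta_0\le1$ and $f>0$ such that, whenever $z_t\le d^*$,

$$q_t\le\theta_0\left(\frac{\Delta_t}{d^*-d_t}\right)^{f}.$$

This is the inequality defining his class of distributions, applied to the solution plane.

**(A4) Termination.** Given $T\ge t$ and the solution plane of iteration $t$, the probability that $T=t$ is $(1-q_t)^{\bar n}$.

This is the first formula of his section "Probability of Termination".

Assumptions (A1), (A2) and (A4) are idealizations. For example, a finite sample need not contain the deepest point of $C$, and columns that have already been priced are not fresh draws. What follows is a theorem about any random sequence of planes with $(0,z_t)\in C$ that obeys (A1)–(A4).

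Such sequences exist for any distribution in Dantzig's class, provided the origin is interior to the projection of $C$ on the $P$ coordinates. Keep the planes parallel to a supporting plane at $(0,z_{\min})$, draw the $\lambda_t$ independently, and stop by coin tosses with the probabilities in (A4).

## Probability of Termination

Fix $0<r\le1$ with $\theta_0r^f<1$, and set

$$\varepsilon=rD,\qquad p=(1-\theta_0r^f)^{\bar n}.$$

Call iteration $t$ *shallow* if $\Delta_t\le r(d^*-d_t)$, and *deep* otherwise. By (1), a deep iteration has $\Delta_t>\varepsilon$. Let $N$ be the number of shallow pivots, that is, of shallow iterations $t<T$.

**Lemma 1.** $E\,N\le 1/p-1$.

*Proof.* A shallow iteration has $z_t=d_t+\Delta_t\le d^*$, so $q_t\le\theta_0r^f$ by (A3). Shallowness is determined by the solution plane. By (A4), a shallow iteration is therefore the last one with probability at least $p$. Hence

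$$\Pr(T>t,\ t\text{ shallow})\le\frac{1-p}{p}\,\Pr(T=t).$$

Sum over $t$. ∎

## Counting the Early Pivots

By (A1) and (1), $g_{t+1}=g_t-\lambda_t\Delta_t\le\rho_tg_t$. Therefore

$$g_t\le u_t:=\theta_1D\,\rho_0\rho_1\cdots\rho_{t-1}. \tag{2}$$

The sequence $u_t$ is nonincreasing and starts at $u_0=\theta_1D\ge\varepsilon$. Call pivot $t$ *early* if $u_{t+1}>\varepsilon$, and *late* otherwise.

**Lemma 2.** *The expected number of early pivots is at most $m\log(\theta_1/r)$.*

*Proof.* For $t\ge T$, let the $\rho_t$ be fresh independent draws from the density in (A2). Whether or not $T>t$, the variable $\rho_t$ has that density given its predecessors. So the whole sequence is independent and identically distributed.

Since $\Pr(-\log\rho_t>y)=e^{-my}$, the partial sums of the $-\log\rho_t$ are the points of a Poisson process of rate $m$. Each early pivot corresponds to a distinct point below $\log(\theta_1/r)$. The expected number of such points is $m\log(\theta_1/r)$. ∎

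## Counting the Late Pivots

Let $L$ be the number of late pivots. Put $b_t=\min(1,\varepsilon/u_t)$, so that pivot $t$ is late exactly when $\rho_t\le b_t$. Give a late pivot the *weight*

$$x_t=1-\rho_t/b_t\in[0,1].$$

For the first late pivot $s$, this says that $u_{s+1}=\varepsilon(1-x_s)$. For all subsequent pivots, $x_t=\lambda_t$.

Given $T>t$ and $\lambda_0,\dots,\lambda_{t-1}$, the number $b_t$ is fixed. Conditioning further on $\rho_t\le b_t$, we see from (A2) that $\rho_t\le yb_t$ has probability $y^m$ for $0\le y\le 1$. Thus

$$\Pr(x_t\ge x\mid t\text{ is a late pivot})=(1-x)^m,\qquad 0\le x\le1. \tag{3}$$

**Lemma 3.** $E\,L\le(m+1)/p$.

*Proof.* Let $M$ consist of the first late pivot $s$ and all deep pivots after it. (If $L=0$, let $M$ be empty.) By (2), $g_{s+1}\le\varepsilon(1-x_s)$. Each further pivot $t\in M$ lowers the gap by $\lambda_t\Delta_t\ge\varepsilon x_t$. The gap never increases and never becomes negative, so

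$$\sum_{t\in M}x_t\le1. \tag{4}$$

The late pivots outside $M$ are shallow and have weight at most 1. The total weight is therefore at most $1+N$.

By (3), the weight of a late pivot has conditional mean $1/(m+1)$. Summing nonnegative terms over $t$ and using Lemma 1,

$$\frac{E\,L}{m+1}=E\sum_{t\text{ late}}x_t\le1+E\,N\le\frac1p .\qquad ∎$$

## Expected Number of Iterations

**Theorem.** *Assume (A1)–(A4) and $m\ge1$. For every $0<r\le1$ with $\theta_0r^f<1$,*

$$E\,T\le m\log\frac{\theta_1}{r}+\frac{m+1}{(1-\theta_0r^f)^{\bar n}}. \tag{5}$$

*In particular, for $\bar n\ge2$ and every $\theta_2\ge1$,*

$$E\,T\le m\Big[2.8+\log\theta_1+\frac ef\log\bar n\Big]\le m\Big[2.8+\log(\theta_1\theta_2)+\frac{2.8}f\log\bar n\Big]. \tag{6}$$

*Proof.* Adding Lemmas 2 and 3 gives (5).

For (6), take $r=\bar n^{-e/f}$, so that $p\ge(1-\bar n^{-e})^{\bar n}$. If $\bar n=2$, then $2^e>6.5$ gives $p>(11/13)^2>5/7$. If $\bar n\ge3$, then $p\ge1-\bar n^{1-e}>1-3^{-3/2}>5/7$. In both cases $(m+1)/p\le 2m\cdot 7/5=2.8m$. ∎

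When $\bar n=1$ no model is needed. The feasible set of the program is then a segment or a point, so there is at most one nondegenerate pivot. Degenerate pivots have probability zero in the setting of [2].

For $\theta_1\theta_2=4$, the first bound in (6) gives both cases displayed in Dantzig's abstract:

$$f=1:\quad E\,T\le4.2m+2.8m\log\bar n;\qquad\qquad f=m/2:\quad E\,T\le4.2m+5.5\log\bar n .$$

## Tighter Bounds

The main proof is complete. Two finer estimates in [2] follow by truncating the weights at a level $a\in(0,1]$. Integrating (3) over $[0,a]$ and summing over $t$ gives

$$E\sum_{t\text{ late}}\min(x_t,a)=\frac{1-(1-a)^{m+1}}{m+1}\,E\,L. \tag{7}$$

**The coefficient $\gamma_A$.** Suppose $\theta_0\bar n\ge1$. Following [2], define $A\ge1$, $\mu\in(0,1]$ and $\gamma_A$ by

$$A=1+\frac1f\log(\theta_0\bar n)=\frac1\mu+\log\mu,\qquad \gamma_A=\frac{e^\mu}{A\mu}.$$

Dantzig's "Crude Bound" is $m\log(\theta_1\theta_2)+\gamma_AAm+e^{\mu+1}$. In his running text he drops the last term as an error of fewer than ten iterations. We show that it can be dropped exactly when $m\ge6$, and we keep it for smaller $m$.

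**Corollary 1.** *Assume (A1)–(A4), $\bar n\ge2$ and $\theta_0\bar n\ge1$. Then*

$$E\,T\le m\log\theta_1+\gamma_AAm+e^{\mu+1}.$$

*For $m\ge6$ the inequality also holds without the last term.*

*Proof.* Take $r=(\theta_0\bar n)^{-1/f}$ and $a=1/(m+1)$. Then $p=(1-1/\bar n)^{\bar n}\ge1/4$, so $E\,N\le3$. By (4), the sum in (7) is at most $1+aN$. Hence

$$E\,T\le m\log\theta_1+m(A-1)+K_m,\qquad K_m=\frac{m+4}{1-\left(\frac m{m+1}\right)^{m+1}}<1.6(m+4).$$

Thus $K_m\le em$ for $m\ge6$, and $K_m\le em+4$ for $m\ge3$. The latter also holds for $K_1=20/3$ and $K_2=162/19$.

It remains to compare $K_m$ with $mG$, where

$$G=\gamma_AA-(A-1)=\frac{e^\mu-1}{\mu}+1-\log\mu .$$

On $(0,1]$ the fraction has derivative at most $\sum_{k\ge1}k/(k+1)!=1$. So $G$ decreases in $\mu$, and $G\ge e$. This settles $m\ge6$.

Also $G\ge2-\log\mu$ and $e^{\mu+1}\ge e+e\mu\ge e+2+\log\mu$. Therefore $mG+e^{\mu+1}\ge(m-1)e+(e+4)\ge K_m$ for every $m$. ∎

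**The numerical example.** We prove the one tabulated value that Dantzig quotes in his abstract. We have not recomputed the rest of his tables.

**Corollary 2.** *Assume (A1)–(A4) with $m=1000$, $n\le4000$, $f=m/2$ and $\theta_1\le4$. Then $E\,T<1.5m$.*

*Proof.* Take $r=60/61$ and $a=1/300$, and put $h_t=d^*-z_t=D-g_t$. At a deep pivot $\Delta_t>r(h_t+\Delta_t)$, that is, $\Delta_t>60h_t$.

The first late pivot leaves $h_{s+1}\ge D-\varepsilon(1-x_s)=(D/61)(1+60x_s)$. Each further pivot of $M$ multiplies $h$ by at least $1+60x_t$. Since $h$ never decreases and never exceeds $D$,

$$\sum_{t\in M}\log(1+60x_t)\le\log61 .$$

Concavity and monotonicity of the logarithm give $\min(x,a)\le a\log(1+60x)/\log1.2$. So the sum in (7) is at most $a(\log61/\log1.2+N)\le a(22.6+N)$.

Next, $r^{500}<0.00026$ and $\bar n<3000$ give $p>0.22$, so $E\,N<3.6$. Also $(m+1)a/(1-(1-a)^{m+1})<3.5$. By (7), $E\,L<3.5\,(22.6+3.6)<92$.

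Lemma 2 bounds the expected number of early pivots by $1000\log(4\cdot61/60)<1403$. Hence $E\,T<1495$. ∎

## Acknowledgments

The model and the bounds being proved are Dantzig's [2]. So is the contraction by the factor $1-\lambda_t$, which he applies to the distance from a running lower bound. Kitahara and Mizuno [4, Theorem 3.1], building on work of Ye, use the corresponding deterministic contraction of the optimality gap.

The Poisson count in Lemma 2 is a standard device, known in optimization from the analysis of pure adaptive search [5, 6]. The averaging in Lemma 3 is the usual proof of Wald's identity. A logarithmic stage followed by a linear one is familiar from multiplicative drift analysis [3].

The contribution here is the division into early, deep and shallow pivots, which lets these elementary devices replace the estimation of $\Delta_t$. No result from the references is used in the proofs.

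## References

[1] BORGWARDT, K.H., "The Average Number of Pivot Steps Required by the Simplex-Method is Polynomial," *Zeitschrift für Operations Research*, Vol. 26 (1982), pp. 157–177.

[2] DANTZIG, G.B., "Expected Number of Steps of the Simplex Method for a Linear Program with a Convexity Constraint," Technical Report SOL 80-3R, Stanford University, revised October 1980.

[3] DOERR, B., D. JOHANNSEN and C. WINZEN, "Multiplicative Drift Analysis," *Algorithmica*, Vol. 64 (2012), pp. 673–697; arXiv:1101.0776.

[4] KITAHARA, T. and S. MIZUNO, "A Bound for the Number of Different Basic Solutions Generated by the Simplex Method," *Mathematical Programming*, Vol. 137 (2013), pp. 579–586; arXiv:1101.3820 (theorem numbering as in this version).

[5] PATEL, N.R., R.L. SMITH and Z.B. ZABINSKY, "Pure Adaptive Search in Monte Carlo Optimization," *Mathematical Programming*, Vol. 43 (1989), pp. 317–328.

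[6] ZABINSKY, Z.B. and R.L. SMITH, "Pure Adaptive Search in Global Optimization," *Mathematical Programming*, Vol. 53 (1992), pp. 323–338.

[7] SMALE, S., "On the Average Number of Steps of the Simplex Method of Linear Programming," *Mathematical Programming*, Vol. 27 (1983), pp. 241–262.
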